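# THE RECOURSE OF MATROID INTERSECTION WITH PRIORITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract** Let the common ground set of two matroids be divided into $k$ priority classes, and let $r$ be the size of a rank-maximal common independent set. Such a set can be built class by class along shortest augmenting paths. We ask how many changes this requires. For arbitrary matroids, we prove that the $j$-th longest path has $O(r\log(2j)/\sqrt j)$ elements. The total size of the paths is $O(r^{3/2}\log r)$, and it is also at most $r\sqrt k$ times a polylogarithmic factor. Conversely, suppose that $4\le k\le r$ and the classes are revealed one at a time. Then every deterministic algorithm that keeps an exactly rank-maximal solution makes $\Omega(r\sqrt k)$ changes in the worst case, already for bipartite matchings. Thus shortest augmenting paths are optimal among deterministic online algorithms, up to polylogarithmic factors.

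**Keywords:** Discrete optimization, matroid intersection, rank-maximal matching, recourse, Dulmage-Mendelsohn decomposition

## 1. Introduction

Suppose that the edges of a bipartite graph are divided into priority classes $E_1,\dots,E_k$. A matching is rank-maximal if it has as many edges of $E_1$ as possible, subject to this as many edges of $E_2$ as possible, and so on. The algorithm of Irving, Kavitha, Mehlhorn, Michail and Paluch [9] takes the classes in order. For each class it augments the current matching, and then discards the edges that could undo what has been achieved. Kamiyama [10] extended this method to two matroids and $k=2$ by means of a Dulmage-Mendelsohn type decomposition. Huang, Kakimura and Kamiyama [8] solved the matroid problem for arbitrary $k$.

Working class by class requires no knowledge of a class before its turn. The method therefore also applies when options of lower priority become known later. The number of elements selected from an old class never changes, but the selected elements do. This paper asks how many such changes are needed. The total number of insertions and deletions is called the recourse.

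Let $r$ be the size of the final solution. Two related online models are known to behave very differently. If edges arrive one by one and a maximum-size matching must be kept, then the recourse can be $\Omega(r^2)$ (see [3]). If the vertices of one side arrive one by one, then shortest augmenting paths have total size $O(r\log^2 r)$, by a theorem of Bernstein, Holm and Rotenberg [3]. Buchbinder, Gupta, Hathcock, Karlin and Sarkar [4] extended this bound to the intersection of an arbitrary matroid with a partition matroid whose rank-one parts arrive. Their problem is the special case of ours in which the classes are these parts.

For general classes, the best bound we know of on the total size of the paths is $O(\min\{r^2,kr\log r\})$. It comes from applying the bound of Cunningham [5] to each class. For the recourse there is also the trivial bound $O(r\min\{k,r\})$. Work on dynamic rank-maximal matchings [7, 12] concerns a single update of the graph, and does not give a better total.

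We prove that the answer lies strictly between the two known models.

- For any two matroids, the $j$-th longest of the shortest augmenting paths has size $O(r\log(2j)/\sqrt j)$. Their total size is $O(r^{3/2}\log r)$, and also $O(r\sqrt k\log^{5/2}r)$ (Theorems 5.1 and 5.2).
- For $4\le k\le r$, every deterministic online algorithm has recourse at least $r\sqrt k/8$ on some bipartite graph (Theorem 5.3). In particular, the bounds of [3, 4] do not extend to priority classes.
- Suppose that the classes have positive weights, each at least $\alpha$ times the next, and a maximum-weight solution must be kept. The upper bound holds for $\alpha\ge2$, while quadratic recourse can be necessary for every $1<\alpha<2$. With three matroids, priority classes can force recourse $\Omega(r^2/\log^2r)$ on every deterministic algorithm (Section 5.4).

The proofs in [3, 4] show that a long augmenting path occurs only where little slack is left, and that it uses up part of this slack. We adapt their expansion argument. With priorities, however, a long path may merely move slack across a Dulmage-Mendelsohn cut, without using any of it. The new ingredient is to record the slack as a set function, which every cut splits into a direct sum. For paths of size about $1/\varepsilon$, the total slack can decrease by a constant only $O(\varepsilon r)$ times. Between two such decreases, the cuts refine one partition, and only $O(\varepsilon r)$ of them can move much slack. The product of these two counts explains the square root.

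Section 2 fixes notation, and Section 3 collects facts about augmenting paths. Section 4 describes the decomposition for $k$ classes. Section 5 contains the upper and lower bounds, and Section 6 lists the remaining questions.

## 2. Preliminaries

We follow [13] for the basic theory of matroids. We write $X\triangle Y$ for the symmetric difference and $\log$ for the logarithm to base $2$.

Let $\mathbf N$ be a matroid with rank function $\rho$. A set $Z$ is a **separator** if $\rho(X)=\rho(X\cap Z)+\rho(X\setminus Z)$ for all $X$. Separators are closed under union, intersection and complement. For an independent set $I$, define
$$d(X):=\rho(X)-|I\cap X|.$$
This function is nonnegative and submodular. Hence both $d(X\cup Y)$ and $d(X\cap Y)$ are at most $d(X)+d(Y)$. Also, $d(X)=d(X\cap Z)+d(X\setminus Z)$ for every separator $Z$. We call $X$ **tight for** $I$ if $d(X)=0$, that is, if $I\cap X$ spans $X$. The union of two separators is tight if and only if both are tight.

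For a set $S$, let $\mathbf N[S]$ be the direct sum of the restriction $\mathbf N|S$ and the contraction $\mathbf N/S$. Its rank function is
$$X\mapsto\rho(X\cap S)+\rho(X\cup S)-\rho(S).$$
The following standard facts are immediate from this formula.

**(S1)** No set has larger rank in $\mathbf N[S]$ than in $\mathbf N$.

**(S2)** The set $S$ and all separators of $\mathbf N$ are separators of $\mathbf N[S]$. Each of them has the same rank in both matroids.

**(S3)** If $|I\cap S|=\rho(S)$, then $I$ is independent in $\mathbf N$ if and only if it is independent in $\mathbf N[S]$.

We now define our problem. Let $\mathbf M_1,\mathbf M_2$ be matroids on a finite set $E$, and let $E_1,\dots,E_k$ be a partition of $E$ into possibly empty **classes**. Put $A_i:=E_1\cup\dots\cup E_i$ and $A_0:=\emptyset$. The **signature** of a set $I$ is $(|I\cap A_1|,\dots,|I\cap A_k|)$.

A common independent set is **$i$-feasible** if the first $i$ entries of its signature are lexicographically maximum among all common independent sets. It is **rank-maximal** if it is $k$-feasible. We denote the size of a rank-maximal set by $r$ and assume $r\ge2$. A common independent set is **extreme** if its signature is lexicographically maximum among the common independent sets of the same size.

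In stage $i$, an **online algorithm** learns $\mathbf M_1|A_i$ and $\mathbf M_2|A_i$ and outputs an $i$-feasible set $I_i\subseteq A_i$. Its **recourse** is $\sum_{i=1}^k|I_i\triangle I_{i-1}|$, where $I_0:=\emptyset$. If the whole instance were known, recourse $r$ would suffice, since we could output the sets $I\cap A_i$ for one rank-maximal set $I$.

## 3. Matroid Intersection Problems

In this section, $\mathbf N_1,\mathbf N_2$ are matroids on a set $A$, with rank functions $\rho_1,\rho_2$, and $I$ is a common independent set.

The **exchange graph** of $I$ has vertex set $A$. For $y\in I$ and $x\in A\setminus I$, it has the arc $(y,x)$ if $I-y+x$ is independent in $\mathbf N_1$, and the arc $(x,y)$ if $I-y+x$ is independent in $\mathbf N_2$. An element $x\notin I$ is a **source** if $I+x$ is independent in $\mathbf N_1$, and a **sink** if $I+x$ is independent in $\mathbf N_2$. An **augmenting path** is a directed path from a source to a sink. We identify a path with its vertex set, and its **size** is its number of vertices.

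**Theorem 3.1** ([1, 11]). *A common independent set larger than $I$ exists if and only if an augmenting path exists. If $P$ is an augmenting path of minimum size, then $I\triangle P$ is a common independent set of size $|I|+1$.*

**Theorem 3.2** ([6]). *The maximum size of a common independent set equals the minimum of $\rho_1(S_1)+\rho_2(S_2)$ over all partitions $(S_1,S_2)$ of $A$.*

The next two lemmas are also known. For the first, compare [2, Claim 3.7]. The second describes the distance layers used since [5]. We include the short proofs.

**Lemma 3.1.** *Let $P$ be an augmenting path of minimum size. Then $I\triangle P$ spans $I$ in both matroids. Moreover, $|P|\le|I\triangle J|$ for every common independent set $J$ with $|J|>|I|$.*

*Proof.* Only the first vertex $x$ of $P$ is a source. So $(I\triangle P)-x$ is an independent set of $\mathbf N_1$ that has $|I|$ elements and lies in the span of $I$. It therefore spans $I$. For $\mathbf N_2$, use the last vertex.

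Next, restrict both matroids to $I\cup J$ and contract $I\cap J$. The exchange graph of $I\setminus J$ in these minors is the subgraph induced by $I\triangle J$, with the same sources and sinks. By Theorem 3.1, it contains an augmenting path. □

**Lemma 3.2.** *Suppose that the minimum size of an augmenting path is $2h+1$. Then there are subsets $B_1^0\supseteq\dots\supseteq B_1^h$ and $B_2^0\subseteq\dots\subseteq B_2^h$ of $A$ with the following properties.*

1. *$B_1^t$ and $B_2^t$ are disjoint, and their union contains $I$.*
2. *$B_p^t$ is tight for $I$ in $\mathbf N_p$, for $p=1,2$.*
3. *$B_1^t\cup B_2^{t+1}=A$ for $t<h$.*

*Proof.* Let $\lambda(x)$ be the minimum size of a path from a source to $x$, or $\infty$ if there is none. Define
$$B_1^t:=\{x\mid\lambda(x)\ge2t+2\},\qquad B_2^t:=\{x\mid\lambda(x)\le2t\}.$$
Finite values of $\lambda$ are even on $I$ and odd outside $I$. This gives properties 1 and 3.

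An element $x\in B_1^t\setminus I$ has $\lambda(x)\ge2t+3$ and is not a source. Every other element of its fundamental circuit in $\mathbf N_1$ has an arc to $x$, and hence lies in $I\cap B_1^t$. An element $x\in B_2^t\setminus I$ has $\lambda(x)\le2t-1$ and is not a sink. It has an arc to every other element of its fundamental circuit in $\mathbf N_2$, so these elements lie in $I\cap B_2^t$. This gives property 2. □

## 4. Dulmage-Mendelsohn Type Decomposition

We describe the $i$-feasible sets by taking one minimum cut for each class. This is a version of the decomposition of [10] and of the weight splitting used in [8], and we claim no novelty for it.

For $p=1,2$, we define matroids $\mathbf N_p^i$ on $E$, with rank functions $\rho_p^i$, and sets $Z_p^i\subseteq A_i$. Start with $\mathbf N_p^0:=\mathbf M_p$, $Z_p^0:=\emptyset$ and $\nu_0:=0$. For $i\ge1$, let $\nu_i$ be the maximum size of a common independent set of $\mathbf N_1^{i-1}|A_i$ and $\mathbf N_2^{i-1}|A_i$. By Theorem 3.2, we can choose a partition $(S_1^i,S_2^i)$ of $A_i$ such that
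$$\rho_1^{i-1}(S_1^i)+\rho_2^{i-1}(S_2^i)=\nu_i.\tag{4.1}$$
Define
$$\mathbf N_p^i:=\mathbf N_p^{i-1}[S_p^i],\qquad Z_p^i:=Z_p^{i-1}\cup S_p^i.$$
By (S2), the sets $S_p^i$, $Z_p^{i-1}$ and $Z_p^i$ are separators of $\mathbf N_p^i$.

**Lemma 4.1.** *A set $I\subseteq E$ is $i$-feasible if and only if, for $p=1,2$, it is independent in $\mathbf N_p^i$ and $Z_p^i$ is tight for it in $\mathbf N_p^i$. Every $i$-feasible set $I$ satisfies $|I\cap A_i|=\nu_i$.*

*Proof.* We use induction on $i$. The case $i=0$ is clear.

Every $(i-1)$-feasible set has at most $\nu_i$ elements in $A_i$. Suppose that an $(i-1)$-feasible subset of $A_i$ has fewer than $\nu_i$ elements. Augment it along a minimum-size path for $\mathbf N_1^{i-1}|A_i$ and $\mathbf N_2^{i-1}|A_i$. By Lemma 3.1, the new set still spans the separator $Z_p^{i-1}$, so this separator remains tight. The new set is thus $(i-1)$-feasible, and by repetition we reach size $\nu_i$.

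Consequently, $I$ is $i$-feasible if and only if it is $(i-1)$-feasible and $|I\cap A_i|=\nu_i$. By (4.1), the last condition means that $|I\cap S_p^i|=\rho_p^{i-1}(S_p^i)$ for $p=1,2$. By (S2) and (S3), the two conditions together say that, for each $p$, the set $I$ is independent in $\mathbf N_p^i$ and both $Z_p^{i-1}$ and $S_p^i$ are tight. These two separators are tight if and only if their union is tight. □

In particular, $\nu_k=r$.

**Lemma 4.2.** *Let $\nu_{i-1}\le s\le\nu_i$. The extreme sets of size $s$ are exactly the $(i-1)$-feasible subsets of $A_i$ of size $s$. If $I$ is such a set, $s<\nu_i$, and $P$ is a minimum-size augmenting path for $I$ in $\mathbf N_1^{i-1}|A_i$ and $\mathbf N_2^{i-1}|A_i$, then $I\triangle P$ is an extreme set of size $s+1$ nearest to $I$.*

*Proof.* The signature of a common independent set of size $s$ is lexicographically at most $(\nu_1,\dots,\nu_{i-1},s,\dots,s)$. Equality holds exactly for the sets described. The preceding proof shows that such sets exist and that $I\triangle P$ is $(i-1)$-feasible. Every extreme set of size $s+1$ is a common independent set of $\mathbf N_1^{i-1}|A_i$ and $\mathbf N_2^{i-1}|A_i$, so Lemma 3.1 shows that none is nearer. □

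## 5. Main Results

For $0\le s<r$, define
$$\delta_s:=\max_I\min_J|I\triangle J|,$$
where $I$ and $J$ range over the extreme sets of sizes $s$ and $s+1$, respectively. By Lemma 4.2, $\delta_s$ bounds the size of a shortest augmenting path from size $s$, however the current extreme set was reached. Our main theorem is the following.

**Theorem 5.1.** *For any two matroids and any partition into $k$ classes, the following hold with absolute constants.*

(a) *For $1\le j\le r$, the $j$-th largest of $\delta_0,\dots,\delta_{r-1}$ is $O(r\log(2j)/\sqrt j)$. In particular, $\sum_s\delta_s=O(r^{3/2}\log r)$.*

(b) *With $\kappa:=\min\{k,r\}$,*
$$\sum_{s=0}^{r-1}\delta_s=O\!\left(r\sqrt\kappa\,\log(2\kappa)\,\log^{3/2}(2r/\kappa)\right).$$

### 5.1. Proof of Theorem 5.1

Truncating $\mathbf M_1$ and $\mathbf M_2$ to rank $r$ changes neither the rank-maximal sets nor the extreme sets of size at most $r$. So we may assume that both matroids have rank $r$, and we apply Section 4 to them. Fix a rank-maximal set $U$. It is $i$-feasible for every $i$. By Lemma 4.1 and (S2), it is a base of every $\mathbf N_p^i$.

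Fix $\varepsilon\in(0,1)$. Throughout, $\{p,q\}=\{1,2\}$. For $Y\subseteq Z_p^i$ and $T\subseteq U$, define
$$
\begin{aligned}
\sigma_p^i(Y)&:=\rho_q^i(Y)+\rho_p^i(Z_p^i\setminus Y)-\rho_p^i(Z_p^i),\\
G_p^i(Y,T)&:=\sigma_p^i(Y)+\varepsilon\bigl(\rho_q^i(Y\cup T)-\rho_q^i(Y)\bigr),\\
g_p^i(T)&:=\min_{Y\subseteq Z_p^i}G_p^i(Y,T).
\end{aligned}
$$
In a bipartite graph, $\sigma_p^i$ corresponds to the surplus in Hall's condition for the vertices of one side that must remain covered. The value $g_p^i(T)$ measures how much of this surplus can be assigned to $T$, at most $\varepsilon$ to each element.

Let $I$ be $i$-feasible, and let $d_1,d_2$ be the functions of Section 2 for $I$ in $\mathbf N_1^i,\mathbf N_2^i$. Since $Z_p^i$ is tight,
$$\sigma_p^i(Y)=d_p(Z_p^i\setminus Y)+d_q(Y).\tag{5.1}$$
Thus $\sigma_p^i(Y)$ is a nonnegative integer.

**Lemma 5.1.** *The functions $g_p^i$ have the following properties.*

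1. *$g_p^i$ is monotone and subadditive, and $0\le g_p^i(T)\le\varepsilon|T|$.*
2. *$g_p^i(T)\le g_p^{i-1}(T)$ for $i\ge1$.*
3. *$g_p^i(T)=g_p^i(T\cap S_q^i)+g_p^i(T\setminus S_q^i)$ for $i\ge1$.*
4. *If $|Q|\le1/\varepsilon$ and $T\subseteq Q\subseteq U$, then $g_p^i(Q)=g_p^i(T)+g_p^i(Q\setminus T)$.*

*Proof.* We can write
$$G_p^i(Y,T)=\bigl(\rho_p^i(Z_p^i\setminus Y)-\rho_p^i(Z_p^i)\bigr)+(1-\varepsilon)\rho_q^i(Y)+\varepsilon\rho_q^i(Y\cup T).\tag{5.2}$$

(1) The function $G_p^i$ is nonnegative, monotone in $T$, and jointly submodular in $(Y,T)$. Hence $G_p^i(Y\cup Y',T\cup T')\le G_p^i(Y,T)+G_p^i(Y',T')$, which gives subadditivity. The upper bound follows by taking $Y=\emptyset$.

(2) Let $Y\subseteq Z_p^{i-1}$. Since $Z_p^{i-1}$ is a separator of $\mathbf N_p^i$, the first bracket in (5.2) equals $\rho_p^i(Z_p^{i-1}\setminus Y)-\rho_p^i(Z_p^{i-1})$. Now (S1) and (S2) give $G_p^i(Y,T)\le G_p^{i-1}(Y,T)$.

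(3) The set $S_q^i$ is a separator of $\mathbf N_q^i$, and $Z_p^i\setminus S_q^i=S_p^i$ is a separator of $\mathbf N_p^i$. So each term of (5.2) splits, and
$$G_p^i(Y,T)=G_p^i(Y\cap S_q^i,\,T\cap S_q^i)+G_p^i(Y\setminus S_q^i,\,T\setminus S_q^i).$$
This gives "$\ge$", and subadditivity gives "$\le$".

(4) Some minimizer $Y$ for $g_p^i(Q)$ has $\sigma_p^i(Y)=0$. Indeed, if $\sigma_p^i(Y)\ge1\ge\varepsilon|Q|$, then $\emptyset$ is also a minimizer. By (5.1) with $I=U$, the set $U\cap Y$ spans $Y$ in $\mathbf N_q^i$. Hence $G_p^i(Y,T')=\varepsilon|T'\setminus Y|$ for all $T'\subseteq U$. Therefore
$$g_p^i(T)+g_p^i(Q\setminus T)\le G_p^i(Y,T)+G_p^i(Y,Q\setminus T)=g_p^i(Q).$$
The reverse inequality is subadditivity. □

For $i\ge1$, define the **drop**
$$\Gamma_p^i:=g_p^{i-1}(U\setminus S_q^i)-g_p^i(U\setminus S_q^i)\ge0.$$
We first show that a long path forces a large drop.

**Lemma 5.2.** *Let $\nu_{i-1}\le s<\nu_i$ and $f:=\nu_i-s$. If $\Gamma_1^i+\Gamma_2^i<f/2$, then*
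$$\delta_s\le3+\frac4\varepsilon\ln\Bigl(1+\frac{4\varepsilon r}f\Bigr).$$

*Proof.* Let $I$ be an extreme set attaining $\delta_s$. Write $A:=A_i$, $S_p:=S_p^i$, $Z_p:=Z_p^{i-1}$ and $\rho_p:=\rho_p^{i-1}$. Let $d_p$ be the function of Section 2 for $I$ in $\mathbf N_p^{i-1}$. By (4.1),
$$d_1(S_1)+d_2(S_2)=f.\tag{5.3}$$
Put $T_p:=U\setminus S_q$, and let $Y_p\subseteq Z_p$ attain $g_p^{i-1}(T_p)$. Define
$$W_p:=Y_p\cup S_q,\qquad\varphi_p(X):=\rho_q(W_p\cup X)-\rho_q(W_p).$$

**Claim 5.1.** *Let $B_1,B_2$ be disjoint subsets of $A$ whose union contains $I$. Then*
$$\Gamma_p^i\ge f-d_p(S_p\cap B_p)-d_q(S_q\cup B_q)-\bigl[(1-\varepsilon)\varphi_p(A\setminus B_p)-\varphi_p(B_q)\bigr].$$

*Proof.* Put $V:=(S_p\cap B_p)\setminus Y_p$ and $Y':=S_p\setminus V$. Then $Y'\subseteq Z_p^i$ and $Y'\cup S_q=W_p\cup(A\setminus B_p)$. Since $Y'\cup T_p\cup S_q$ contains the base $U$, the definition of $\mathbf N_1^i,\mathbf N_2^i$ gives
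$$
\begin{aligned}
\rho_p^i(Z_p^i\setminus Y')-\rho_p^i(Z_p^i)&=\rho_p(V)-\rho_p(S_p),\\
\rho_q^i(Y')&=\rho_q(W_p\cup(A\setminus B_p))-\rho_q(S_q),\\
\rho_q^i(Y'\cup T_p)&=r-\rho_q(S_q).
\end{aligned}
$$
Substituting these in (5.2) and using (4.1), we obtain
$$
\begin{aligned}
g_p^i(T_p)\le G_p^i(Y',T_p)={}&\bigl[\rho_p(V)+\rho_q(W_p\cup B_q)-\nu_i\bigr]+\varepsilon\bigl(r-\rho_q(W_p)\bigr)\\
&+\bigl[(1-\varepsilon)\varphi_p(A\setminus B_p)-\varphi_p(B_q)\bigr].
\end{aligned}\tag{5.4}
$$

The sets $V$ and $W_p\cup B_q$ are disjoint and cover $I$. So the first bracket equals $d_p(V)+d_q(W_p\cup B_q)-f$. Since $Z_p$ is a separator containing $Y_p$,
$$
\begin{aligned}
d_p(V)&=d_p\bigl((S_p\cap B_p\cap Z_p)\cap(Z_p\setminus Y_p)\bigr)+d_p\bigl((S_p\cap B_p)\setminus Z_p\bigr)\\
&\le d_p(Z_p\setminus Y_p)+d_p(S_p\cap B_p).
\end{aligned}
$$
Also, $d_q(W_p\cup B_q)\le d_q(Y_p)+d_q(S_q\cup B_q)$. By (5.1), the first bracket is therefore at most
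$$\sigma_p^{i-1}(Y_p)+d_p(S_p\cap B_p)+d_q(S_q\cup B_q)-f.$$

Finally, submodularity gives
$$r-\rho_q(W_p)=\rho_q(W_p\cup T_p)-\rho_q(W_p)\le\rho_q(Y_p\cup T_p)-\rho_q(Y_p).$$
Thus $\sigma_p^{i-1}(Y_p)+\varepsilon(r-\rho_q(W_p))\le g_p^{i-1}(T_p)$. The claim follows from (5.4). □

By Lemma 4.2, $\delta_s=2h+1$ is the minimum size of an augmenting path for $I$ in $\mathbf N_1^{i-1}|A$ and $\mathbf N_2^{i-1}|A$. Take the sets $B_p^t$ of Lemma 3.2, and put
$$a_t:=\varphi_1(B_2^t),\qquad b_t:=\varphi_2(B_1^t).$$
These numbers lie in $[0,r]$. The sequence $a_t$ is nondecreasing, and $b_t$ is nonincreasing.

Let $1\le t\le h-1$. We have $A\setminus B_1^t\subseteq B_2^{t+1}$ and $A\setminus B_2^t\subseteq B_1^{t-1}$. Since $B_p^t$ is tight,
$$d_p(S_p\cap B_p^t)+d_p(S_p\cup B_p^t)\le d_p(S_p).$$
Adding Claim 5.1 for $p=1,2$ and using (5.3), we get
$$\Gamma_1^i+\Gamma_2^i\ge f-\bigl[(1-\varepsilon)a_{t+1}-a_t\bigr]-\bigl[(1-\varepsilon)b_{t-1}-b_t\bigr].$$
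By assumption, one of the two brackets exceeds $f/4$. If the first does, then
$$a_{t+1}+\frac f{4\varepsilon}>\frac1{1-\varepsilon}\Bigl(a_t+\frac f{4\varepsilon}\Bigr)\ge e^{\varepsilon}\Bigl(a_t+\frac f{4\varepsilon}\Bigr).$$
This can happen for at most $\varepsilon^{-1}\ln(1+4\varepsilon r/f)$ values of $t$. The same holds for the second bracket, reading the sequence backwards. Hence $h-1\le2\varepsilon^{-1}\ln(1+4\varepsilon r/f)$. □

We next show that large drops are rare. The proof uses only Lemma 5.1 and the usual charging to the smaller part in partition refinement.

**Lemma 5.3.** *For each $p$ and each positive integer $m$, at most $224(\varepsilon r/m)^2\log(2m)$ indices $i$ satisfy $\Gamma_p^i\ge m/4$.*

*Proof.* Write $g^i:=g_p^i$, $X_i:=U\setminus S_q^i$, $\theta:=m/4$ and $x:=\varepsilon r/\theta$. Every drop is at most $\varepsilon r$, so we may assume $x\ge1$.

The integer $\lfloor2g^i(U)/\theta\rfloor$ lies in $[0,2x]$ and is nonincreasing in $i$. It changes at no more than $2x$ indices. The other indices form at most $2x+1$ intervals. Consider one such interval $i_0+1,\dots,i_1$. Throughout it,
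$$g^{i_0}(U)-g^i(U)<\theta/2.\tag{5.5}$$

Put $\mathcal Q_{i_0}:=\{U\}$. Obtain the partition $\mathcal Q_i$ from $\mathcal Q_{i-1}$ by replacing every block $Q$ with the nonempty sets among $Q\cap X_i$ and $Q\setminus X_i$. By Lemma 5.1(2) and (3),
$$\sum_{Q\in\mathcal Q_i}g^i(Q)=\sum_{Q\in\mathcal Q_{i-1}}g^i(Q)\le\sum_{Q\in\mathcal Q_{i-1}}g^{i-1}(Q)\le\dots\le g^{i_0}(U).\tag{5.6}$$
Define
$$n_i:=\sum_{Q\in\mathcal Q_{i-1},\ |Q|>1/\varepsilon}\min\{|Q\cap X_i|,|Q\setminus X_i|\}.$$
By Lemma 5.1, (5.5) and (5.6),
$$
\begin{aligned}
\Gamma_p^i&\le g^{i-1}(X_i)+g^{i-1}(U\setminus X_i)-g^i(U)\\
&\le\sum_{Q\in\mathcal Q_{i-1}}\bigl(g^{i-1}(Q\cap X_i)+g^{i-1}(Q\setminus X_i)\bigr)-g^i(U)\\
&\le\sum_{Q\in\mathcal Q_{i-1}}g^{i-1}(Q)+\varepsilon n_i-g^i(U)\\
&<\theta/2+\varepsilon n_i.
\end{aligned}
$$
In the third line, we use property 4 for blocks of size at most $1/\varepsilon$. For the other blocks, we use monotonicity on the larger part and the bound $g^{i-1}(T)\le\varepsilon|T|$ on the smaller part. Thus $\Gamma_p^i\ge\theta$ implies $n_i>\mu$, where $\mu:=\theta/(2\varepsilon)$.

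Call a split of a block **large** if both parts have at least $\mu$ elements. The sum of $\max\{|Q|-\mu,0\}$ over all blocks never increases, and a large split decreases it by $\mu$. So the interval contains at most $r/\mu=2x$ large splits.

For every other split of a block of size greater than $1/\varepsilon$, charge one unit to each element of its smaller part. After its first charge, an element lies in a block of size less than $\mu=m/(8\varepsilon)$. Each further charge at least halves its block and requires that block to have size greater than $1/\varepsilon$. Hence each element is charged at most $\log(2m)$ times. It follows that at most $r\log(2m)/\mu=2x\log(2m)$ indices have $n_i>\mu$ and no large split.

Summing over the intervals, the number of indices with $\Gamma_p^i\ge\theta$ is at most
$$2x+(2x+1)\cdot2x\,(1+\log(2m))\le14x^2\log(2m).$$
Since $x=4\varepsilon r/m$, the lemma follows. □

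**Lemma 5.4.** *Let $\varepsilon\in(0,1)$, and let $m$ be a positive integer. At most $448(\varepsilon r/m)^2\log(2m)$ indices $i$ admit an integer $s$ such that*
$$\nu_{i-1}\le s\le\nu_i-m\quad\text{and}\quad\delta_s>3+\frac4\varepsilon\ln\Bigl(1+\frac{4\varepsilon r}m\Bigr).$$

*Proof.* For such an index, Lemma 5.2 with $f=\nu_i-s\ge m$ gives $\Gamma_1^i+\Gamma_2^i\ge m/2$. So one of the two drops is at least $m/4$, and Lemma 5.3 applies. □

*Proof of Theorem 5.1.* (a) Call $s$ long if $\delta_s>3+4\varepsilon^{-1}\ln(1+4\varepsilon r)$. If the range $\nu_{i-1}\le s<\nu_i$ contains at least $m$ long values, then the smallest of them satisfies the conditions of Lemma 5.4. Hence the number of long values is at most
$$\sum_{m\ge1}448(\varepsilon r/m)^2\log(2m)=c(\varepsilon r)^2,$$
where $c>1$ is an absolute constant. For $\varepsilon:=\sqrt{j/(2c)}/r$, fewer than $j$ values are long. So the $j$-th largest value is $O(r\log(2j)/\sqrt j)$. Summing over $j$ gives the second assertion.

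(b) Let $m$ range over the powers of two that are at most $r$. For each $i$ with $\nu_i-\nu_{i-1}\ge m$, put
$$\ell_i^m:=\max\{\delta_s\mid\nu_{i-1}\le s\le\nu_i-m\}.$$
There are at most $k_m:=\min\{\kappa,r/m\}$ such indices. Grouping the values of $s$ according to $m\le\nu_i-s<2m$, we obtain
$$\sum_s\delta_s\le\sum_m m\sum_i\ell_i^m.$$
For $1\le j\le k_m$, apply Lemma 5.4 with
$$\varepsilon:=\frac m{30r}\sqrt{\frac j{\log(2m)}}<1.$$
It allows fewer than $j$ exceptional indices. So the $j$-th largest $\ell_i^m$ is
$$O\Bigl(\frac rm\sqrt{\frac{\log(2m)}j}\,\log(2j)\Bigr).$$
Summing over $j$ gives
$$\sum_s\delta_s=O\Bigl(r\log(2\kappa)\sum_m\sqrt{k_m\log(2m)}\Bigr).$$
In the last sum, the terms with $m\le r/\kappa$ contribute $O(\sqrt\kappa\log^{3/2}(2r/\kappa))$. The remaining terms have $k_m=r/m$ and contribute $O(\sqrt{\kappa\log(2r/\kappa)})$. □

### 5.2. Algorithm and its recourse

The following is the class-by-class method of [9, 10], with shortest augmenting paths.

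**Algorithm 1**

1. Set $I:=\emptyset$, and perform Steps 2 to 4 for $i=1,\dots,k$.
2. While $I$ has an augmenting path in $\mathbf N_1^{i-1}|A_i$ and $\mathbf N_2^{i-1}|A_i$, choose one such path $P$ of minimum size and set $I:=I\triangle P$.
3. Output $I_i:=I$.
4. Choose a partition $(S_1^i,S_2^i)$ satisfying (4.1), which defines $\mathbf N_1^i$ and $\mathbf N_2^i$.

**Theorem 5.2.** *Algorithm 1 is an online algorithm. However ties are broken, the sizes of its augmenting paths satisfy the bounds of Theorem 5.1. In particular, its recourse is $O(r^{3/2}\log r)$ and also $O(r\sqrt k\log^{5/2}r)$.*

*Proof.* All sets chosen before stage $i$ are subsets of $A_i$. Hence $\mathbf N_p^{i-1}|A_i$ can be determined from $\mathbf M_p|A_i$ and the earlier choices. By Lemmas 4.1 and 4.2, the current set is always extreme, $I_i$ is $i$-feasible, and the path used at size $s$ has size at most $\delta_s$. The recourse is at most the total size of the paths. □

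### 5.3. A lower bound

**Theorem 5.3.** *Let $4\le k\le r$. For every deterministic online algorithm, there is a bipartite matching instance with $k$ classes, $O(r)$ edges and rank-maximal matchings of size $r$, on which the recourse is at least $r\sqrt k/8$.*

*Proof.* Put
$$K:=\lfloor\sqrt k/2\rfloor,\qquad L:=\lfloor r/(2K)\rfloor,\qquad\tau:=K(K+1)/2.$$
Then $L\ge2$, $2L\ge r/(2K)$, $KL+\tau\le r$ and $\tau+2\le k$.

A **wire** is a path with an even number of edges, at least $2L$. Its two **states** are the set of its odd-numbered edges and the set of its even-numbered edges. Each state leaves exactly one end of the wire uncovered. Changing the state costs at least $2L$.

Start with $K$ disjoint wires of $2L$ edges each, with all ends on the same side of the graph. Put the two end edges of each wire in $E_2$ and its other edges in $E_1$. Add $r-KL-\tau$ isolated edges to $E_1$. On each wire, a maximum matching of the $E_1$-edges leaves one inner vertex uncovered. An edge of $E_2$ can be added exactly when this vertex is adjacent to an end. So the following invariant holds with $n=K$.

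> There are $n$ disjoint wires, with all ends on the same side, and a matching $F$ vertex-disjoint from them. The rank-maximal matchings are exactly the unions of $F$ with one state of each wire.

We describe a round that uses $n$ classes, costs at least $2Ln$, and restores the invariant with $n-1$ wires. Name the ends of wire $j$ as $x_j,y_j$, so that the current matching of the algorithm covers $x_j$.

The first class of the round consists of the edges $cx_1,\dots,cx_n$, where $c$ is a new vertex. Call all wires **attached**. A rank-maximal matching restricts to a rank-maximal matching of the earlier classes. So the rank-maximal matchings now consist of the following:

- the matching $F$;
- an edge $cx_j$ for one attached wire $j$, together with the state of this wire that leaves $x_j$ uncovered;
- an arbitrary state of every other wire.

While at least two wires are attached, let $cx_j$ be the edge currently used by the algorithm. Reveal the class $\{x_jx_j',\,y_jy_j'\}$, where $x_j',y_j'$ are new vertices. A previously rank-maximal matching can be extended by at most one of these two edges. It can be extended exactly when it avoids $cx_j$, and such a matching exists because another wire is attached. The extensions give precisely the two states of the longer wire from $x_j'$ to $y_j'$. Replace wire $j$ with this longer wire, and declare it no longer attached. The above description of the rank-maximal matchings remains valid.

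When only one attached wire $j$ remains, its state and the edge $cx_j$ are forced. Move them to $F$. Each of the other wires has been extended once at both ends, so all their ends again lie on one side. The graph remains bipartite, and the invariant holds.

During the round, the algorithm has used each of $cx_1,\dots,cx_n$. It has therefore changed the state of every wire, at a cost of at least $2Ln$.

Play the rounds $n=K,K-1,\dots,1$, and let any remaining classes be empty. Each of the $\tau$ classes revealed in the rounds adds one edge to the matching, so the final size is $r$. The graph has $O(r)$ edges, and the recourse is at least
$$2L\tau\ge r(K+1)/4\ge r\sqrt k/8.\qquad\square$$

The construction also shows that Theorem 5.1(a) is tight up to its logarithm. Algorithm 1 always moves to a nearest extreme set, so it changes the state of an attached wire only when it matches $c$ to that wire. Each of its last $\tau$ paths therefore has size at least $2L$. Taking $k=16j\le r$ gives at least $j$ paths of size at least $r/(4\sqrt j)$.

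### 5.4. Weights and three matroids

Suppose first that the elements of $E_i$ have weight $w_i>0$, where $w_i\ge\alpha w_{i+1}$. In stage $i$, we now require a maximum-weight common independent subset of $A_i$. Bérczi, Király, Yamaguchi and Yokoi [2, Theorem 2.2] proved that, for $\alpha\ge2$, every rank-maximal common independent set has maximum weight. The same value of $\alpha$ is the threshold for subquadratic recourse.

**Proposition 5.1.** *If $\alpha\ge2$, then Algorithm 1 keeps a maximum-weight solution with recourse $O(r^{3/2}\log r)$. If $1<\alpha<2$, then for every $n\ge4$ there is a matching instance on a path with $n$ edges on which every algorithm has recourse $\Omega(n^2)$.*

*Proof.* The first assertion follows from Theorem 5.2 and the result just quoted.

For the second, put $\eta:=\min\{2-\alpha,1/(1+\alpha)\}$. Give the edges $e_1,\dots,e_n$ of a path the weights
$$w(e_1)=w(e_3)=1,\qquad w(e_2)=2-\eta,\qquad w(e_t)=(1+\alpha)\eta\,\alpha^{3-t}\quad(t\ge4).$$
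The classes are $\{e_2\},\{e_1,e_3\},\{e_4\},\{e_5\},\dots$, and consecutive weights have ratio at least $\alpha$.

Let $\gamma_t$ be the maximum weight of a matching in $\{e_1,\dots,e_t\}$ minus the maximum weight of one in $\{e_1,\dots,e_{t-1}\}$. Then $\gamma_1=1$ and $\gamma_t=\max\{0,w(e_t)-\gamma_{t-1}\}$. This gives $\gamma_2=1-\eta$ and $\gamma_t=\eta\alpha^{3-t}$ for $t\ge3$. All these numbers are positive. So $\{e_t,e_{t-2},\dots\}$ is the unique optimum on the first $t$ edges, and the arrival of $e_t$ with $t\ge4$ forces $t$ changes. □

The online problem of Section 2 can be posed in the same way for three matroids.

**Proposition 5.2.** *For infinitely many $r$, every deterministic online algorithm for three partition matroids has worst-case recourse $\Omega(r^2/\log^2r)$.*

*Proof.* We use the standard variable gadget for three-dimensional matching. Let $K\ge1$ and $n:=2^K$. For $v\in\{1,\dots,K\}$ and $t\in\mathbb Z_n$, the class $E_1$ contains the triple $\{a_{v,t},b_{v,t},u_{v,t,0}\}$ of type $0$ and the triple $\{a_{v,t+1},b_{v,t},u_{v,t,1}\}$ of type $1$. A maximum matching of $E_1$ selects, for each $v$, all triples of one type $z_v$. Changing the vector $z\in\{0,1\}^K$ costs at least $2n$.

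For $t=1,\dots,n-1$, let $z$ be the algorithm's current vector. Reveal the class of the $K$ triples $\{a_t',b_t',u_{v,t,z_v}\}$, where $a_t',b_t'$ are new. A matching can contain at most one of them, and one can be added exactly when its vector differs from $z$. Fewer than $2^K$ vectors are ever excluded in this way. So a rank-maximal matching must use every new class, and the vector changes in each of these stages. The recourse is at least $2n(n-1)$, while $r=(K+1)n-1$. □

## 6. Concluding Remarks

For two matroids and $4\le k\le r$, the worst-case recourse of the best deterministic online algorithm is $r\sqrt k$ up to polylogarithmic factors, and shortest augmenting paths attain it. With no bound on the number of classes, it lies between $\Omega(r^{3/2})$ and $O(r^{3/2}\log r)$.

Two questions remain. First, we have not determined the logarithmic factors, either for Algorithm 1 or for the best online algorithm. Second, the adversary of Theorem 5.3 looks at the current matching. The theorem therefore says nothing about randomized algorithms on instances fixed in advance. Can such an algorithm keep a rank-maximal common independent set with expected recourse $r\log^{O(1)}r$?

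## References

[1] M. Aigner and T.A. Dowling: Matching theory for combinatorial geometries. *Transactions of the American Mathematical Society*, **158** (1971), 231–245.

[2] K. Bérczi, T. Király, Y. Yamaguchi, and Y. Yokoi: Approximation by lexicographically maximal solutions in matching and matroid intersection problems. *Theoretical Computer Science*, **910** (2022), 48–53. arXiv:2107.09897.

[3] A. Bernstein, J. Holm, and E. Rotenberg: Online bipartite matching with amortized $O(\log^2n)$ replacements. *Journal of the ACM*, **66-5** (2019), Article 37.

[4] N. Buchbinder, A. Gupta, D. Hathcock, A.R. Karlin, and S. Sarkar: Maintaining matroid intersections online. *Proceedings of the ACM-SIAM Symposium on Discrete Algorithms* (2024). arXiv:2309.10214.

[5] W.H. Cunningham: Improved bounds for matroid partition and intersection algorithms. *SIAM Journal on Computing*, **15-4** (1986), 948–957.

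[6] J. Edmonds: Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications* (Gordon and Breach, New York, 1970), 69–87.

[7] P. Ghosal, A. Kunysz, and K. Paluch: The dynamics of rank-maximal and popular matchings. arXiv:1703.10594.

[8] C.-C. Huang, N. Kakimura, and N. Kamiyama: Exact and approximation algorithms for weighted matroid intersection. *Mathematical Programming*, **177** (2019), 85–112.

[9] R.W. Irving, T. Kavitha, K. Mehlhorn, D. Michail, and K.E. Paluch: Rank-maximal matchings. *ACM Transactions on Algorithms*, **2-4** (2006), 602–610.

[10] N. Kamiyama: Matroid intersection with priority constraints. *Journal of the Operations Research Society of Japan*, **56-1** (2013), 15–25.

[11] E. Lawler: Matroid intersection algorithms. *Mathematical Programming*, **9** (1975), 31–56.

[12] P. Nimbhorkar and V.A. Rameshwar: Dynamic rank-maximal and popular matchings. *Journal of Combinatorial Optimization*, **37** (2019), 523–545.

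[13] A. Schrijver: *Combinatorial Optimization: Polyhedra and Efficiency* (Springer, Berlin, 2003).
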